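# Generalization without Information Stability: Transfer Theorems for Differentially Private Quantum Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning from $n$ independent records when the hypothesis is a quantum system and the loss is an average of bounded, possibly non-commuting observables. Suppose that the learner is $(\varepsilon,\delta)$-differentially private against an observer who also holds the test registers. For classical test registers, ordinary privacy ensures this. We prove that, for $t\ge C(\varepsilon+n^{-1/2})$, the measured generalization gap exceeds $t$ with probability at most $e^{-cnt^2}+C\delta/t$. The bound involves no alphabet size or dimension, and it is optimal up to the universal constants $C,c$.

We then assume only ordinary privacy on product inputs, and let each training register be entangled with a test register of dimension $d$. The mutual information between test data and hypothesis can now be linear in $n$, even for qubits, $\delta=0$ and exponentially small $\varepsilon$. Generalization nevertheless survives: for $t\ge C(\sqrt d\,\varepsilon+d/\sqrt n)$, the failure probability is at most $e^{-cnt^2/d^2}+Cd\delta/t$. The factors $\sqrt d$ and $d$ multiplying $\varepsilon$ and $\delta$ are both necessary.

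Finally, we show that the classical extension from averages to all low-sensitivity losses fails for quantum hypotheses. Under the first privacy assumption, the optimal tail for such losses is of order $(nt^2)^{-2}+\delta/t$.

## I. Introduction

When a learning algorithm releases a quantum system, its losses on different examples are observables on that one system. They need not commute, and they may also act on test registers that are entangled with the training data. The gap between empirical and population loss is therefore itself an observable. To rule out overfitting with high confidence, one has to control its spectral distribution.

For classical algorithms, differential privacy gives this control through the *transfer theorem* of Dwork et al. [5], whose optimal form is due to Bassily et al. [6]; see also [7]. An $(\varepsilon,\delta)$-private algorithm has gap $O(\varepsilon)$, except with probability $e^{-\Omega(n\varepsilon^2)}+O(\delta/\varepsilon)$. The sizes of the data domain and the hypothesis class play no role. This theorem underlies the use of privacy in adaptive data analysis.

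Quantum differential privacy is well established [8]–[10], but its relation to generalization has mainly been studied through information measures. Caro et al. [2] introduced a learning model with entangled training and test data, and bounds in terms of other divergences followed [3], [4]. Nuradha and Wilde [11] bounded the Holevo information of locally private channels. Dasgupta, Warsi and Hayashi [1] developed the implication from privacy to information-theoretic stability, and from there to generalization. Their privacy-to-generalization bound holds in expectation and grows with the alphabet $\mathcal Z$. It assumes a trivial test system and a $\delta$ that is exponentially small in $n\varepsilon|\mathcal Z|$. They also found a gap in the argument by which [2] treated entangled test data under privacy.

Two questions emerge from [1]. Does the optimal transfer theorem hold for quantum hypotheses? Does ordinary privacy prevent overfitting when the test data are entangled with the training data? One cannot simply measure the hypothesis and apply the classical theorem. The measurement that reveals the gap depends on the data, so it is not a post-processing of the private output.

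We use the roles introduced in [1]. A *Respondent* supplies independent records, a trusted *Data Processor* runs the learner, and an *Investigator* receives the output. We call privacy *test-aware* if it holds against an Investigator who also has the test registers.

Our first contribution answers the first question. For averages of bounded loss observables, test-aware privacy gives the optimal classical guarantee up to universal constants (Theorem 1). For independent records and such losses, this includes the private learners of [1]. The additive form of the loss matters. Classically, the same guarantee holds for every loss of low sensitivity. For quantum hypotheses we determine the optimal tail for that larger class and find that it is polynomial (Theorem 2).

Our second contribution answers the second question. With entangled test data, ordinary privacy does not imply information-theoretic stability (Proposition 1). It does imply generalization with exponential tails, at a cost polynomial in the dimension of a single test register (Theorem 3). For qubit test registers the full classical guarantee is recovered up to constants, although mutual-information bounds can be vacuous. The dimension factors multiplying $\varepsilon$ and $\delta$ are optimal (Proposition 2).

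The proof lets the gap observable drive a quantum walk on the integers, so that a large gap makes the walker move fast. Privacy limits the speed produced by a record whose coupling to the walker has been switched off. We control the effect of switching it back on by allowing complex couplings and applying the Schwarz lemma. Moving weights are borrowed from maximal-velocity estimates in quantum dynamics [15]. For entangled test data we also use the inversion formula of classical shadows [16].

Section II fixes notation and Section III describes the model. Section IV treats test-aware privacy, and Section V treats ordinary privacy. The appendices contain the proofs and a comparison with earlier bounds.

## II. Notations

All physical registers are finite dimensional. We write $\sigma(M)=\mathrm{Tr}[\sigma M]$ and $x_+=\max\{x,0\}$, and $\|M\|$ is the operator norm. The letters $C,c$ denote positive universal constants.

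Two states satisfy $\sigma\approx_{\varepsilon,\delta}\sigma'$ if, for every $0\preceq M\preceq\mathbb I$,
$$\sigma(M)\le e^\varepsilon\sigma'(M)+\delta\qquad\text{and}\qquad\sigma'(M)\le e^\varepsilon\sigma(M)+\delta .$$
This relation is preserved by channels and by mixtures with common weights.

## III. A Framework for Private Quantum Learning

### A. Records and Learning Algorithms

We follow [1], [2]. The Respondent has $n$ independent records. Record $k$ consists of a label $z_k\sim p_k$ from a finite alphabet and a state $\rho_{z_k}$ on a test system $\mathfrak{Te}_k$ and a training system $\mathfrak{Tr}_k$.

The Data Processor receives a register $A_k$ containing $\mathfrak{Tr}_k$ and a copy of the label. The register $R_k=Z_k\mathfrak{Te}_k$ is kept for evaluation. A learner is a channel $\mathcal N$ from $A_1\cdots A_n$ to $B=WB'$, where $W$ is classical and $B'$ is quantum.

Let $\sigma$ be the resulting state of $RB$, where $R=R_1\cdots R_n$, and let $\tau_k$ be its marginal on $R_k$. Averaging an operator over a fresh copy of record $k$ gives
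$$\mathbb E_kM:=\mathbb I^{R_k}\otimes\mathrm{Tr}_{R_k}[\tau_kM].$$
The maps $\mathbb E_k$ are unital, completely positive and idempotent, and they commute.

### B. The Generalization Gap

**Definition 1 (Gap observable).** Let $\ell_k=\sum_z|z\rangle\langle z|\otimes\ell_k(z)$, where $0\preceq\ell_k(z)\preceq\mathbb I$ acts on $\mathfrak{Te}_kB$. The gap observable is
$$\Gamma:=\frac1n\sum_{k=1}^nD_k,\qquad D_k:=\ell_k-\mathbb E_k\ell_k .$$

Thus $\|D_k\|\le1$ and $\mathbb E_kD_k=0$. Every $\ell_k$ may act on all of $B$. The number $|\sigma(\Gamma)|$ is the expected generalization error of [1], [3]. We write $\Pr\{|\Gamma|\ge t\}$ for the probability obtained by measuring $\Gamma$ in $\sigma$.

One may instead condition on the dataset $S=s$ and the classical output $W=w$, and average over the quantum systems. If $\sigma_{s,w}$ is the conditional state, put $\mathrm{gen}(s,w):=\sigma_{s,w}(\Gamma)$. This is the empirical loss of the realized hypothesis minus its loss on fresh data. We bound both kinds of deviation.

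### C. Ordinary and Test-Aware Privacy

**Definition 2 (Ordinary privacy).** A learner is $(\varepsilon,\delta)$-DP if $\mathcal N(\xi)\approx_{\varepsilon,\delta}\mathcal N(\xi')$ for all product states $\xi,\xi'$ of $A_1\cdots A_n$ that differ in one factor.

This is privacy on product states, as in [9], with a quantum output allowed.

**Definition 3 (Test-aware privacy).** A learner is test-aware $(\varepsilon,\delta)$-DP on the given records if
$$\sigma\approx_{\varepsilon,\delta}\tau_k\otimes\mathrm{Tr}_{R_k}\sigma\qquad\text{for every }k.\tag{1}$$

The right-hand state results from exchanging $A_k$ for the training register of an independent copy of record $k$. Hence (1) follows from record-level privacy in the presence of a reference system. A local, pure version of that requirement is studied in [12].

**Remark 1.** If every $\rho_z$ is separable, Definition 2 implies Definition 3: decompose the records into product states and average the privacy inequality. If the test systems are trivial, privacy is needed only on the encoded datasets, as in [1].

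## IV. Generalization Guarantees under Test-Aware Privacy

### A. An Optimal Transfer Theorem

**Theorem 1.** Let the learner be test-aware $(\varepsilon,\delta)$-DP, and let $\Gamma$ be as in Definition 1. For every $t\ge C(\varepsilon+n^{-1/2})$,
$$\sigma\big((|\Gamma|-t)_+\big)\le t\,e^{-cnt^2}+C\delta,\tag{2}$$
$$\Pr\{|\Gamma|\ge t\}\le e^{-cnt^2}+\frac{C\delta}{t}.\tag{3}$$

**Corollary 1.** Under the same assumptions, the right-hand side of (3) also bounds $\Pr\{|\mathrm{gen}(S,W)|\ge t\}$.

*Proof.* See Appendix C for both statements.

Consequently, a gap below $t$ with confidence $1-\beta$ is guaranteed by $\varepsilon\le ct$, $\delta\le ct\beta$ and $n\ge Ct^{-2}\ln(2/\beta)$. No condition relates $\delta$ to $n$. The system $B$ can be the final quantum memory of an adaptive analyst, provided that the entire interaction satisfies (1).

**Remark 2 (Optimality).** Standard classical examples with uniform bits show that each part of (3) is needed. Let $n^{-1/2}\le t\le1/4$.

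- For the fixed loss $\ell_k=z_k$, the binomial tail is at least $e^{-Cnt^2}$.
- Apply $\varepsilon$-randomized response to every bit, and let $\ell_k$ indicate that bit $k$ is reported correctly. Then $\Gamma\to\frac12\tanh(\varepsilon/2)$ in probability as $n\to\infty$.
- With probability $\min\{1,\delta/(3t)\}$, publish a random set of $\lceil2tn\rceil$ positions together with their bits. This learner is $(0,\delta)$-DP. With the preceding loss, $\Gamma\ge t$ whenever it publishes.

### B. Low-Sensitivity Losses: A Quantum Obstruction

Call a Hermitian operator $L$ on $RB$ *low-sensitivity* if $\|L-\mathbb E_kL\|\le1/n$ for all $k$. Its gap is $\Gamma_L:=L-\mathbb E_1\cdots\mathbb E_nL$. Averages of bounded losses are a special case. For classical systems, a bound of the form (3) holds throughout this class [6].

**Theorem 2.**

1. If the learner is test-aware $(\varepsilon,\delta)$-DP and $L$ is low-sensitivity, then for every $t>0$ with $t\ge C\varepsilon$,
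$$\Pr\{|\Gamma_L|\ge t\}\le\frac{C}{(nt^2)^2}+\frac{C\delta}{t}.$$
2. If $2/\sqrt n\le t\le1/4$, there is a low-sensitivity $L$ on $n$ uniform bits and a quantum output, and a learner that ignores its input, such that
$$\Pr\{\Gamma_L\ge t\}\ge(36nt^2)^{-2}.$$

*Proof.* See Appendix E.

With Remark 2, this shows that both terms in the first bound are optimal. The obstruction is that a small off-diagonal term can couple the output state to a distant part of the spectrum. Any proof of Theorem 1 must therefore use more than bounded sensitivity.

## V. Ordinary Privacy and Entangled Test Data

### A. Privacy Does Not Imply Stability

The following is a consequence of the existence of approximately randomizing channels [13], [14].

**Proposition 1.** Let each record be a maximally entangled pair of qubits, and let $0<\varepsilon\le1$. There is a learner whose outputs on any two inputs satisfy $\approx_{\varepsilon,0}$, and for which
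$$I[R;B]\ge n\ln2-2\ln(1/\varepsilon)-C.$$

*Proof.* See Appendix F.

Even for $\varepsilon=2^{-n/4}$, a generalization bound of order $\sqrt{I[R;B]/n}$ does not tend to zero for this learner. Sandwiched Rényi divergences of order above one are at least as large.

### B. Privacy Still Implies Generalization

**Theorem 3.** Let the learner be $(\varepsilon,\delta)$-DP in the sense of Definition 2, and let $\Gamma$ be as in Definition 1. Suppose that each $\mathfrak{Te}_k$ has dimension $d$. For every $t\ge C(\sqrt d\,\varepsilon+d/\sqrt n)$,
$$\sigma\big((|\Gamma|-t)_+\big)\le t\,e^{-cnt^2/d^2}+Cd\delta,$$
and both $\Pr\{|\Gamma|\ge t\}$ and $\Pr\{|\mathrm{gen}(S,W)|\ge t\}$ are at most
$$e^{-cnt^2/d^2}+\frac{Cd\delta}{t}.$$

*Proof.* See Appendix D.

The alphabet size and the dimensions of the training and output systems do not enter. For the learner of Proposition 1 with $\varepsilon\le n^{-1/2}$, the gap is $O(n^{-1/2})$ with Gaussian tails.

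The proof first measures the test systems, after which ordinary privacy is test-aware. A similarity transformation on each record then restores all moments of the original gap. The transformed losses are not Hermitian, so we prove the walk estimate for such operators too.

### C. The Necessary Dependence on the Dimension

**Proposition 2.** Let $\varepsilon,\delta\in[0,1]$. Over all records, learners and losses allowed in Theorem 3, the supremum of $|\sigma(\Gamma)|$ is
$$\Theta\big(\min\{1,\sqrt d\,\varepsilon+d\delta\}\big).$$
Moreover:

1. There are $(\varepsilon,0)$-DP learners for which $\Gamma$ converges in probability, as $n\to\infty$, to a number at least $c\min\{1,\sqrt d\,\varepsilon\}$.
2. For $d\ge2$ and every $n$, there is a $(0,\delta)$-DP learner with $\Pr\{\Gamma\ge1/2\}=\min\{1,(d-1)\delta\}$.

*Proof.* See Appendix F.

## VI. Conclusion

For independent records and averages of bounded losses, test-aware quantum privacy gives the optimal classical generalization guarantee. Ordinary privacy on product inputs gives the same guarantee up to powers of the test dimension, even when the output carries extensive information about the test data. For general low-sensitivity observables, exponential confidence is impossible.

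We have not optimized the constants, which are large. We also do not determine the best powers of $d$ in the exponent $nt^2/d^2$ and the threshold $d/\sqrt n$ of Theorem 3.

## Organization of the Appendix

- **Main tools.** Appendix A isolates the use of privacy. Appendix B proves the speed limit for the walk.
- **Generalization bounds.** Appendices C, D and E prove Theorems 1, 3 and 2, respectively.
- **Examples and comparisons.** Appendix F proves Propositions 1 and 2. Appendix G discusses earlier bounds.

## Appendix A. A Filtered Privacy Inequality

In Appendices A and B, $R_1,\dots,R_n,B$ are arbitrary registers. The state $\omega$ has marginals $\tau_k$ and satisfies (1) in place of $\sigma$. The next lemma is the usual argument for generalization in expectation, with a filter inserted.

**Lemma 1.** Let $F$ be a bounded operator that acts trivially on $R_k$ and may append an auxiliary Hilbert space. Let $M$ be a bounded Hermitian operator on the enlarged space, with $\mathbb E_kM=0$ and $\mathbb E_k|M|\preceq\nu\mathbb I$. Then
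$$\omega(F^\dagger MF)\le\nu\sinh(\varepsilon)\,\omega(F^\dagger F)+2\delta\|M\|\|F\|^2 .$$

*Proof.* Write $M=M_+-M_-$, so that $\mathbb E_kM_\pm=\frac12\mathbb E_k|M|$. In the state $\tau_k\otimes\mathrm{Tr}_{R_k}\omega$, both operators $F^\dagger M_\pm F$ have expectation
$$a=\tfrac12\,\omega\big(F^\dagger(\mathbb E_k|M|)F\big)\le\tfrac\nu2\,\omega(F^\dagger F).$$
Both are positive and have norm at most $b=\|M\|\|F\|^2$. By (1),
$$\omega(F^\dagger M_+F)\le e^\varepsilon a+\delta b,\qquad\omega(F^\dagger M_-F)\ge e^{-\varepsilon}a-\delta b.$$
Subtracting proves the claim. ∎

## Appendix B. A Speed Limit for the Walk

**Operators.** A family of operators $D_k$ on $R_kB$ is *$\nu$-centered* if $\|D_k\|\le1$ and there are projectors $Q_k$ on $R_k$, with $Q_k\tau_k=0$, such that
$$\hat D_k:=(\mathbb I-Q_k)D_k(\mathbb I-Q_k)\ \text{ is Hermitian},\qquad\mathbb E_k\hat D_k=0,\qquad\mathbb E_k|\hat D_k|\preceq\nu\mathbb I .$$
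The $D_k$ need not be Hermitian, and their adjoints are again $\nu$-centered. Theorem 1 uses only $Q_k=0$.

**The walker.** On $\ell^2(\mathbb Z)$, let
$$X|x\rangle=x|x\rangle,\qquad P|x\rangle=\tfrac i2\big(|x+1\rangle-|x-1\rangle\big).$$
Under the Fourier transform $\chi\mapsto\sum_x\chi_xe^{-ipx}$, these become $i\partial_p$ and $\sin p$. Fix a speed $v\in(0,1]$ and set
$$T=\frac{nv}{2000},\qquad\gamma=\frac{36T}{n},\qquad\mu(a)=\langle0|e^{-aP^2}|0\rangle,\qquad\Theta=\int_0^T\mu(\gamma u)\,du .$$
For an operator $G$ on $RB$, define the following map, which appends the walker:
$$U(G)=\exp\big(-iT\,G\otimes P-\gamma TP^2\big)|0\rangle .$$

**The weights.** Let $\varphi(y)=\ln(1+e^y)$. For $0\le u\le T$, put
$$\Phi_u=\varphi(|X|-vu-vT),\qquad\Psi_u=\varphi'(|X|-vu-vT),\qquad V_u=i[P,\Phi_u].$$
Then $\partial_u\Phi_u=-v\Psi_u$. Since $0<\varphi''\le\varphi'\le\min\{\varphi,1\}$, both weights change by at most a factor $e$ between adjacent sites. Also,
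$$|\Phi_u(x+1)-\Phi_u(x)|\le\max\{\Psi_u(x),\Psi_u(x+1)\}\le\sqrt{e\,\Psi_u(x)\Psi_u(x+1)} .$$
Dropping the subscript and using $\sqrt e\le2$, we obtain
$$\begin{gathered}\Psi\preceq\Phi,\qquad V=\Psi^{1/2}V'\Psi^{1/2}\ \text{ with }V'\text{ Hermitian and }\|V'\|\le2,\\ \|\Phi^{1/2}P\phi\|\le2\|\Phi^{1/2}\phi\|,\qquad\|\Psi^{1/2}P\phi\|\le2\|\Psi^{1/2}\phi\|.\end{gathered}\tag{4}$$
Because $P$ moves the walker by one site, all evolved vectors below decay faster than exponentially in $|x|$. This justifies differentiating the weighted expectations.

**Proposition 3.** Let $(D_k)$ be $\nu$-centered and let $G=\frac1n\sum_kD_k$. If $\varepsilon\le1$ and $10\nu\varepsilon\le v$, then
$$\omega\big(U(G)^\dagger\Phi_TU(G)\big)\le2e^{-vT}+8\delta\Theta.\tag{5}$$

*Proof.* Let $\psi$ be a purification of $\omega$, tensored with the walker state $|0\rangle$. Then $Q_k\psi=0$ for all $k$. Put $N=\sum_kQ_k$.

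**(Step 1) A family of evolutions.** For $\lambda\in\mathbb C^n$ and $J\subseteq\{1,\dots,n\}$, define
$$K_{\lambda,J}(u)=e^{-|J|u/T}\,e^{(1-u/T)N}\exp\Big(-iu\sum_k\lambda_kD_k\otimes P-\gamma uP^2\Big)e^{-N}.$$
We have $K_{\lambda,J}(0)=\mathbb I$ and $\partial_uK_{\lambda,J}=\mathcal GK_{\lambda,J}$, where
$$\mathcal G=-i\sum_k\lambda_kD_k^{(u)}\otimes P-\gamma P^2-\frac NT-\frac{|J|}T,\qquad D_k^{(u)}=e^{(1-u/T)Q_k}D_ke^{-(1-u/T)Q_k}.$$
Here $\|D_k^{(u)}\|\le3$, and the compression of $D_k^{(u)}$ by $\mathbb I-Q_k$ is still $\hat D_k$.

Call $(\lambda,J)$ *regular* if $|\lambda_k|=1/(6T)$ for $k\in J$ and $\lambda_k\in\{0,1/n\}$ for $k\notin J$.

**(Step 2) A weighted inequality.** Fix a regular pair and a vector $\phi$. Write
$$a=\|\Psi^{1/2}\phi\|,\qquad b=\|\Phi^{1/2}P\phi\|,\qquad q_k=\|\Phi^{1/2}Q_k\phi\|.$$
We claim that
$$2\,\mathrm{Re}\langle\phi,\Phi\mathcal G\phi\rangle\le\sum_{k\notin J}\lambda_k\langle\phi,(\hat D_k\otimes V)\phi\rangle+9\gamma a^2-\gamma b^2.\tag{6}$$

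By (4), an index $k\in J$ contributes at most $\frac2T\|\Phi^{1/2}\phi\|^2$ through its coupling. The term $-|J|/T$ cancels these contributions.

For $k\notin J$, split
$$D_k^{(u)}=\hat D_k+Q_kD_k^{(u)}+(\mathbb I-Q_k)D_k^{(u)}Q_k .$$
The first part gives the summand displayed in (6). The second contributes at most $6q_kb/n$. For the third, use $\Phi P=P\Phi+iV$ and (4) to get at most $(6q_kb+12q_ka)/n$. The last two contributions total
$$\frac{12}n\,q_k(a+b)\le\frac2Tq_k^2+\frac{36T}{n^2}(a^2+b^2).$$
The term $-N/T$ contributes $-\frac2T\sum_kq_k^2$. After summing over $k$, at most $\gamma(a^2+b^2)$ remains.

Finally, $\Phi P^2=P\Phi P+iVP$, so the term $-\gamma P^2$ contributes at most $-2\gamma b^2+8\gamma a^2$. This proves (6).

The calculation used only (4) and $V=i[P,\Phi]$. It therefore also applies with $\Phi=\mathbb I$ and $\Psi=V=0$, giving $\mathcal G+\mathcal G^\dagger\preceq-\gamma P^2$. Since $P$ commutes with $\mathcal G$, the operator $K_{\lambda,J}(u)e^{\gamma uP^2/2}$ is a contraction. Hence, in operator norm,
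$$\big\|K_{\lambda,J}(u)|0\rangle\big\|^2\le\mu(\gamma u)\qquad\text{for every regular pair}.\tag{7}$$

**(Step 3) Switching off one record.** Consider the square-integrable vector-valued functions
$$f_{\lambda,J}(u)=\Psi_u^{1/2}K_{\lambda,J}(u)\psi,\qquad0\le u\le T.$$
Let $\mathcal A$ be the supremum of $\|f_{\lambda,J}\|_{L^2}^2$ over regular pairs. It is finite by (7).

Fix a regular pair and an index $k\notin J$ with $\lambda_k=1/n$. Let $f(\zeta)\in L^2$ be obtained from $f_{\lambda,J}$ by replacing $\lambda_k$ with $\zeta$. This is an entire function of $\zeta$, and both $f(0)$ and $f(1/n)$ have norm at most $\sqrt{\mathcal A}$.

On the circle $|\zeta|=1/(6T)$, adding $k$ to $J$ produces a regular pair and multiplies the evolution by $e^{-u/T}$. Thus $\|f(\zeta)\|\le e\sqrt{\mathcal A}$ on that circle. Since $1/n\le1/(6T)$, the Schwarz lemma applied to $f-f(0)$ gives
$$\|f(1/n)-f(0)\|\le\frac{6T}n(e+1)\sqrt{\mathcal A}\le\frac{24T}n\sqrt{\mathcal A}.\tag{8}$$

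At $\zeta=0$ the evolution factorizes as $e^{-uQ_k/T}\otimes K'(u)$, where $K'(u)$ does not act on $R_k$. The first factor has norm one and fixes $\psi$. Apply Lemma 1 with
$$F=\Psi_u^{1/2}K'(u)|0\rangle,\qquad M=\hat D_k\otimes V_u'.$$
By (7) and $\Psi_u\preceq\mathbb I$, we have $\|F\|^2\le\mu(\gamma u)$. Moreover $\|M\|\le2$, $\mathbb E_kM=0$ and $\mathbb E_k|M|\preceq2\nu\mathbb I$. Since $2\nu\sinh\varepsilon\le v/4$, integration over $u$ yields
$$\langle f(0),Mf(0)\rangle_{L^2}\le\frac v4\mathcal A+4\delta\Theta .$$
Combining this with (8),
$$\langle f(1/n),Mf(1/n)\rangle_{L^2}\le\Big(\frac v4+\frac{96T}n\Big)\mathcal A+4\delta\Theta.\tag{9}$$

**(Step 4) Closing the estimate.** For a regular pair, put $\phi(u)=K_{\lambda,J}(u)\psi$. Then
$$\frac{d}{du}\langle\phi,\Phi_u\phi\rangle=2\,\mathrm{Re}\langle\phi,\Phi_u\mathcal G\phi\rangle-v\|\Psi_u^{1/2}\phi\|^2,$$
and the initial value of $\langle\phi,\Phi_u\phi\rangle$ is $\varphi(-vT)\le e^{-vT}$. Integrate, using (6), (9) and $\sum_{k\notin J}\lambda_k\le1$. Because $9\gamma+96T/n=420T/n\le v/4$, we get
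$$\langle\phi(T),\Phi_T\phi(T)\rangle+v\|f_{\lambda,J}\|_{L^2}^2\le e^{-vT}+4\delta\Theta+\frac v2\mathcal A.\tag{10}$$
Drop the first term and take the supremum over regular pairs. This shows that $\frac v2\mathcal A\le e^{-vT}+4\delta\Theta$.

Now use (10) with $J=\emptyset$ and all $\lambda_k=1/n$. Since $e^{-N}\psi=\psi$, its first term is the left-hand side of (5). ∎

The next lemma converts the position of the walker into a bound on the spectrum.

**Lemma 2.** Suppose that $nv^2\ge2000$. If $G$ is Hermitian and a state $\sigma$ satisfies (5) in place of $\omega$, then
$$\sigma\big((|G|-5v)_+\big)\le4v\,e^{-nv^2/4000}+72\delta .$$

*Proof.* For an eigenvalue $g$ of $G$, the walker vector $\chi=U(g)$ has Fourier transform $e^{-iTg\sin p}h(p)$, where $h(p)=e^{-\gamma T\sin^2p}$. Its squared norm is $m=\mu(2\gamma T)$. Computing $\mathrm{Re}\langle\chi,\cos(p)X\chi\rangle$ in the two representations gives
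$$Tg\int_{-\pi}^{\pi}\cos^2(p)\,h(p)^2\frac{dp}{2\pi}=\sum_x\big(x+\tfrac12\big)\,\mathrm{Re}(\bar\chi_{x+1}\chi_x).$$
Both $\cos^2p$ and $h(p)^2$ decrease with $\sin^2p$. Chebyshev's integral inequality therefore shows that the integral is at least $m/2$. The right-hand side has modulus at most $\langle\chi,|X|\chi\rangle+m/2$. Using $\varphi(y)\ge y_+$ and $vT\ge1$, we obtain
$$\langle\chi,\Phi_T\chi\rangle\ge m\Big(\frac{T|g|}2-\frac12-2vT\Big)_+\ge\frac{mT}2(|g|-5v)_+ .$$
Consequently,
$$\sigma\big((|G|-5v)_+\big)\le\frac{4e^{-vT}}{mT}+\frac{16\delta\Theta}{mT}.$$

Jensen's inequality gives $m\ge e^{-\gamma T}\ge e^{-vT/2}$. With $1/T\le v$, this bounds the first term as required.

For the second term, let $\mu_0(a)=\frac2\pi\int_0^{\pi/2}e^{-ap^2}dp$. The inequalities $2p/\pi\le\sin p\le p$ give $\mu_0(a)\le\mu(a)\le\mu_0(4a/\pi^2)$. The function $\sqrt a\,\mu_0(a)$ is increasing. Hence $\mu(\gamma u)\le\frac\pi2\sqrt{2T/u}\;m$ for $0<u\le T$, and $\Theta\le\pi\sqrt2\,mT$. Finally, $16\pi\sqrt2<72$. ∎

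## Appendix C. Proofs of Theorem 1 and Corollary 1

Since $\|\Gamma\|\le1$, we may assume $t\le1$. The operators of Definition 1 are $1$-centered with $Q_k=0$. Apply Proposition 3 and Lemma 2 with $\omega=\sigma$ and $v=t/5$. For $t\ge\max\{50\varepsilon,225/\sqrt n\}$, they give
$$\sigma\big((|\Gamma|-t)_+\big)\le t\,e^{-nt^2/10^5}+72\delta .$$
This is (2). Applying it at $t/2$ and using $\mathbf 1\{|x|\ge t\}\le\frac2t(|x|-t/2)_+$ gives (3), after adjusting the constants.

For Corollary 1, Jensen's inequality gives
$$\big(|\mathrm{gen}(s,w)|-t/2\big)_+\le\sigma_{s,w}\big((|\Gamma|-t/2)_+\big).$$
Average over $(s,w)$ and use the same bound on the indicator. ∎

## Appendix D. Proof of Theorem 3

**(Step 1) Measuring the test systems.** Choose finitely many unit vectors $|y\rangle\in\mathbb C^d$ with probabilities $q_y$ that reproduce the Haar average of $|y\rangle\langle y|^{\otimes3}$. They exist by Carathéodory's theorem. Measure $\mathfrak{Te}_k$ with the POVM $\{dq_y|y\rangle\langle y|\}$. Let $p(y|z)$ be the outcome probability and $\rho_{z,y}$ the conditional training state. The inversion formula [16] reads
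$$\rho_z=\sum_yp(y|z)\,\hat\rho_y\otimes\rho_{z,y},\qquad\hat\rho_y=(d+1)|y\rangle\langle y|-\mathbb I.\tag{11}$$
The Hermitian operator $\hat\rho_y$ has trace one and trace norm $\Lambda=2d-1$.

**(Step 2) A similarity transformation.** Diagonalize $\hat\rho_y=\sum_ar_a|a\rangle\langle a|$. On $\mathbb C^d\otimes\mathbb C^d$, define
$$|\alpha_y\rangle=\sum_a\sqrt{|r_a|/\Lambda}\,|aa\rangle,\qquad|\beta_y\rangle=\sum_a\mathrm{sgn}(r_a)\sqrt{\Lambda|r_a|}\,|aa\rangle .$$
These vectors have norms $1$ and $\Lambda$, and $\langle\beta_y|M\otimes\mathbb I|\alpha_y\rangle=\mathrm{Tr}[\hat\rho_yM]$. In particular $\langle\beta_y|\alpha_y\rangle=1$, so the following operators are mutually inverse:
$$\Sigma_y=|\alpha_y\rangle\langle\beta_y|+\Lambda\big(\mathbb I-|\alpha_y\rangle\langle\alpha_y|\big),\qquad\Sigma_y^{-1}=|\alpha_y\rangle\langle\alpha_y|+\Lambda^{-1}\big(\mathbb I-|\alpha_y\rangle\langle\beta_y|\big).$$
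They satisfy
$$\langle\alpha_y|\Sigma_y=\langle\beta_y|,\qquad\Sigma_y^{-1}|\alpha_y\rangle=|\alpha_y\rangle,\qquad\|\Sigma_y\|\,\|\Sigma_y^{-1}\|\le2\Lambda\cdot3\le12d.\tag{12}$$

Let $R_k'=Z_kY_k\mathfrak{Te}_k\mathfrak{Te}_k'$, where $Y_k$ stores the outcome and $\mathfrak{Te}_k'$ is a copy of the test system. Define the state
$$\omega=\sum_{z^n,y^n}\ \bigotimes_k\Big(p_k(z_k)p(y_k|z_k)\,|z_ky_k\rangle\langle z_ky_k|\otimes|\alpha_{y_k}\rangle\langle\alpha_{y_k}|\Big)\otimes\mathcal N\Big(\bigotimes_k|z_k\rangle\langle z_k|\otimes\rho_{z_k,y_k}\Big).$$
These records are separable, so $\omega$ satisfies (1) for the registers $R'_k$, by Remark 1.

Put $\Sigma=\bigotimes_k\sum_y|y\rangle\langle y|^{Y_k}\otimes\Sigma_y$, where the states of $Y_k$ are orthonormal labels. For $M$ on $RB$, let $\pi(M)=\Sigma(M\otimes\mathbb I)\Sigma^{-1}$. The map $\pi$ is unital and multiplicative. Equations (11) and (12) give
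$$\omega(\pi(M))=\sigma(M)\qquad\text{for every }M.\tag{13}$$

**(Step 3) The transformed losses are centered.** The operator $\pi(D_k)$ acts only on $R_k'B$ and has norm at most $12d$. Take
$$Q_k=\mathbb I-\sum_y|y\rangle\langle y|^{Y_k}\otimes|\alpha_y\rangle\langle\alpha_y| ,$$
which annihilates the marginal of $\omega$ on $R'_k$. In block $(z,y)$, the compression of $\pi(D_k)$ by $\mathbb I-Q_k$ acts on $B$ as
$$\Delta_{z,y}=\mathrm{Tr}_{\mathfrak{Te}_k}[\hat\rho_yD_k(z)],\qquad D_k(z)=\ell_k(z)-\mathbb E_k\ell_k .$$
This operator is Hermitian and has norm at most $2d$. Its average over $(z,y)$ is $\mathbb E_kD_k=0$, by (11).

We next bound its second moment, by an operator-valued form of the variance calculation in [16]. Fix $z$, let $\xi$ be the test marginal of $\rho_z$, and write $\mathrm{tr}$ for the partial trace over the test system. Decompose $D_k(z)=H+\mathbb I\otimes H'$, where $H'=\mathrm{tr}[D_k(z)]/d$. Then $\mathrm{tr}H=0$, $\|H\|\le2$, $\|H'\|\le1$, and
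$$\Delta_{z,y}=(d+1)\langle y|H|y\rangle+H' .$$
The third Haar moment is the sum of the six permutation operators divided by $d(d+1)(d+2)$. Three of the resulting terms vanish because $\mathrm{tr}H=0$, leaving
$$\sum_yp(y|z)\langle y|H|y\rangle^2=\frac{\mathrm{tr}[H^2]+\mathrm{tr}[\xi H^2]+\mathrm{tr}[H\xi H]}{(d+1)(d+2)}\preceq\frac{12d}{(d+1)^2}\,\mathbb I .$$
Thus the average of $\Delta_{z,y}^2$ is at most $(24d+2)\mathbb I$. By operator concavity of the square root, the average of $|\Delta_{z,y}|$ is at most $6\sqrt d\,\mathbb I$. The family $\pi(D_k)/(12d)$ is therefore $\nu$-centered with $\nu=1/(2\sqrt d)$.

**(Step 4) Returning to the original state.** Let $G=\Gamma/(12d)$ and $G'=\pi(G)$. Write $U(G)=\sum_xe_x(G)\otimes|x\rangle$, with entire scalar functions $e_x$. Since $G$ is Hermitian and $\pi$ is multiplicative,
$$\pi\big(e_x(G)^\dagger e_x(G)\big)=e_x(G'^\dagger)^\dagger e_x(G').$$
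By (13) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\sigma\big(U(G)^\dagger\Phi_TU(G)\big)&=\omega\big(U(G'^\dagger)^\dagger\Phi_TU(G')\big)\\&\le\omega\big(U(G'^\dagger)^\dagger\Phi_TU(G'^\dagger)\big)^{1/2}\,\omega\big(U(G')^\dagger\Phi_TU(G')\big)^{1/2}.\end{aligned}$$

We may assume $t\le1$. Take $v=t/(60d)$, with $t\ge\max\{300\sqrt d\,\varepsilon,\ 2700d/\sqrt n\}$. Proposition 3 applies to both factors, so $\sigma$ and $G$ satisfy (5). Lemma 2 now gives
$$\sigma\big((|\Gamma|-t)_+\big)\le t\,e^{-cnt^2/d^2}+864\,d\delta .$$
The two probability bounds follow as in Appendix C. ∎

## Appendix E. Proof of Theorem 2

**Upper bound.** Put $D_k=n\,\mathbb E_{k+1}\cdots\mathbb E_n(L-\mathbb E_kL)$. Then $\Gamma_L=\frac1n\sum_kD_k$, $\|D_k\|\le1$ and $\mathbb E_kD_k=0$. We may assume $t\le1$ and $\sinh\varepsilon\le t/16$.

Fix a smooth $g_0:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$. Let $g(x)=g_0(x/t)$. The Fourier transform of $g_0'$ is integrable, and $\|e^{iyH}-e^{iyH'}\|\le|y|\|H-H'\|$ for Hermitian $H,H'$. Fourier inversion therefore gives $\|g(H)-g(H')\|\le(C/t)\|H-H'\|$.

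Let $\psi$ purify $\sigma$, and set
$$\phi=g(\Gamma_L)\psi,\qquad\phi_k=g(\mathbb E_k\Gamma_L)\psi,\qquad a=\|\phi\|.$$
Since $\|\Gamma_L-\mathbb E_k\Gamma_L\|\le1/n$, we have $\|\phi-\phi_k\|\le h:=C/(nt)$. Lemma 1, with $F=g(\mathbb E_k\Gamma_L)$ and $M=D_k$, gives
$$\frac t2a^2\le\frac1n\sum_k\langle\phi,D_k\phi\rangle\le\frac t{16}(a+h)^2+2\delta+h(2a+h).$$
Using $(a+h)^2\le2a^2+2h^2$ and $2ah\le ta^2/8+8h^2/t$, we obtain
$$\Pr\{\Gamma_L\ge t\}\le a^2\le\frac{8\delta}t+\frac{40h^2}{t^2}.$$
The same argument applies to $-L$.

**Lower bound.** Let $s$ be uniform on $\{\pm1\}^n$, and let $B=\mathbb C|\bot\rangle\oplus(\mathbb C^2)^{\otimes n}$. The learner always outputs $|\bot\rangle$. Put $r=4t$ and $\kappa=1/(2nr)$, so that $r\le1$ and $nr^2\ge64$. With Pauli operators $\mathsf Z_k$ on the second summand, define
$$H_s=\frac1{2n}\sum_ks_k\mathsf Z_k,\qquad|\eta_s\rangle=\bigotimes_k\Big(\sqrt{\tfrac{1+rs_k}2}\,|0\rangle+\sqrt{\tfrac{1-rs_k}2}\,|1\rangle\Big),$$
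$$L_s=H_s+\kappa\big(|\bot\rangle\langle\eta_s|+|\eta_s\rangle\langle\bot|\big),\qquad L=\sum_s|s\rangle\langle s|\otimes L_s .$$
Flipping one bit changes $H_s$ by $1/n$ in norm and $\eta_s$ by at most $\sqrt2r$. Hence $\|L-\mathbb E_kL\|\le\frac12(1/n+\sqrt2\kappa r)\le1/n$.

The mean vector $\bar\eta=\mathbb E\eta_s$ satisfies
$$\|\bar\eta\|^2=\Big(\frac{1+\sqrt{1-r^2}}2\Big)^n\le e^{-nr^2/4}\le e^{-16}.$$
The block $\Gamma_s$ of $\Gamma_L$ is $L_s$ with $\eta_s$ replaced by $\eta_s'=\eta_s-\bar\eta$. In the state $\eta_s$, the observable $H_s$ has mean $r/2$ and variance at most $1/(4n)$. Thus
$$\|(\Gamma_s-r/2)\eta_s\|\le\frac1{2\sqrt n}+2\kappa .$$
Let $\Pi$ be the spectral projector of $\Gamma_s$ onto $[r/4,3r/4]$. Then
$$\|(\mathbb I-\Pi)\eta_s\|\le\frac2{r\sqrt n}+\frac4{nr^2}\le\frac5{16},$$
and so $\|\Pi\eta_s'\|\ge2/3$. Since $\Gamma_s|\bot\rangle=\kappa|\eta_s'\rangle$,
$$\big\|\Pi|\bot\rangle\big\|\ge\frac{4\kappa}{3r}\|\Pi\eta_s'\|\ge\frac4{9nr^2}=\frac1{36nt^2}.$$
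This holds for every $s$, and $\Pi$ involves only eigenvalues at least $t$. ∎

## Appendix F. Proofs of Propositions 1 and 2

We use Aubrun's theorem [14]. There is a constant $C_0$ such that, for $0<\eta<1$ and $m\ge C_0D/\eta^2$, some uniform mixture $\mathcal R$ of $m$ unitary conjugations on $\mathbb C^D$ satisfies
$$\|\mathcal R(\xi)-\mathbb I/D\|\le\eta/D\qquad\text{for every state }\xi.$$
For $\eta\le1/3$, any two states within this distance of $\mathbb I/D$ satisfy $\approx_{3\eta,0}$.

**Proof of Proposition 1.** Take $D=2^n$, $\eta=\varepsilon/3$ and $m=\lceil C_0D/\eta^2\rceil$. Apply $\mathcal R$ to all training qubits jointly. Both marginals of $\sigma$ are maximally mixed, and $\sigma$ has rank at most $m$. Hence $I[R;B]\ge2n\ln2-\ln m$, which is the claim. ∎

**Proof of Proposition 2.** For the upper bound, use the state $\omega$ of Appendix D. By (13), $\sigma(D_k)$ equals the expectation in $\omega$ of the compression of $\pi(D_k)$. Apply Lemma 1 to this compression and to its negative, with $F=\mathbb I$. The bounds of Step 3 give
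$$|\sigma(\Gamma)|\le6\sqrt d\,\sinh\varepsilon+4d\delta .$$

For item 1 and bounded $d$, randomized response on the labels suffices. For large $d$, use maximally entangled records. Choose $\mathcal R$ with $D=d$, $m=\lfloor d^2/2\rfloor$ and $\eta=\sqrt{3C_0/d}\le1/3$. Apply to each training system the channel
$$\xi\mapsto\theta\,\mathcal R(\xi)+(1-\theta)\,\mathrm{Tr}[\xi]\,\mathbb I/d,\qquad\theta=\min\{1,\varepsilon/(3\eta)\}.$$
This learner is $(\varepsilon,0)$-DP on product inputs. Let $\ell_k$ be the support projector of the Choi state of $\mathcal R$, acting on the $k$-th test and output systems. Its rank is at most $d^2/2$, so
$$\sigma(D_k)=\theta\big(1-\mathrm{rank}(\ell_k)/d^2\big)\ge\theta/2 .$$
The $D_k$ act on distinct factors of a product state, and the law of large numbers gives item 1.

For item 2, again use maximally entangled records. The Werner–Holevo channel [17] is
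$$\mathcal W(\xi)=\frac{\mathrm{Tr}[\xi]\,\mathbb I-\xi^{\mathsf T}}{d-1}.$$
Any two of its outputs have trace distance at most $1/(d-1)$. Its Choi state is the antisymmetric state familiar from data hiding [18]. With probability $q=\min\{1,(d-1)\delta\}$, the learner applies $\mathcal W^{\otimes n}$ and raises a flag. Otherwise it outputs a fixed state. This learner is $(0,\delta)$-DP.

Let $\ell_k$ be the flag projector times the antisymmetric projector on the $k$-th test and output systems. Then $\Gamma=1-\frac{d-1}{2d}\ge\frac12$ when the flag is raised, and $\Gamma=0$ otherwise.

These examples also give the lower bound in expectation. For $d=1$, the term in $\delta$ is obtained by publishing all bits with probability $\delta$. ∎

## Appendix G. Comparison with Prior Work

**Comparison with [1].** For an averaged loss, the privacy bound of [1] gives an expected error of order $\sqrt{|\mathcal Z|\ln(en\varepsilon)/n}$ when $1/n\le\varepsilon<1$, with an additional term for $\delta>0$. It assumes permutation invariance, equal output supports, a trivial test system, and
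$$\delta<\frac{e^\varepsilon-1}{e^{n(|\mathcal Z|-1)\varepsilon}-1}.$$
Theorem 1 needs none of these assumptions and controls the tails. The bound of [1] can be smaller when the alphabet is small and $\varepsilon$ is constant, and its information estimate also covers dependent records. The tail variable in [1] averages the quantum residue over datasets before evaluating the true loss. Our $\mathrm{gen}(s,w)$ evaluates the residue actually produced.

**Comparison with [2].** As restated in [1], Appendix C.7 of [2] asserts for $\varepsilon$-locally private channels that
$$I(\mathrm{test};\mathrm{hyp})\le2\varepsilon(1-e^{-\varepsilon})\sqrt{2I(\mathrm{test};\mathrm{train})}.$$
The authors of [1] observe that its proof needs privacy with the test system included. Proposition 1 shows that the inequality itself fails under privacy without the test system: its left-hand side is linear in $n$, while its right-hand side is $O(\sqrt n)$. Theorem 3 obtains generalization without any such inequality.

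**Comparison with classical transfer theorems.** Theorem 1 matches [6] up to constants for averaged losses. Max-information bounds [19], [20] control arbitrary events, but alphabet-independent guarantees of that kind require $n\delta$ to be small. Indeed, a learner that publishes each record with probability $\delta$ reveals some record with probability $1-(1-\delta)^n$. Our bounds remain useful when $n\delta$ is large.

**Comparison with operator concentration.** The sensitivity condition in Theorem 2 is a variant of the quantum Lipschitz condition of [21], with no constraint on the output system. The concentration theorem of [21] concerns the maximally mixed state, and the matrix bounded-differences inequality [22] carries a dimension factor. Neither conflicts with Theorem 2, whose example has a pure output in exponentially large dimension.
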